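# How Many Signaling Schemes Does Online Bayesian Persuasion Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Bayesian persuasion, a sender repeatedly faces a receiver whose type is unknown. Castiglioni, Celli, Marchesi and Gatti reduce this problem to learning over a finite set of signaling schemes. They state that $O((nm^2+d)^d)$ schemes suffice with $d$ states, $m$ actions and $n$ types. We show that this is false, however the set is chosen: for fixed $d,m\ge2$, the worst-case number is $\Theta(n^{d(d-1)})$.

We then ask how far the set can shrink if the sender accepts an additive loss $\varepsilon$. We determine the logarithm of its worst-case size up to absolute constants, jointly in $d,m,n,\varepsilon$, provided that $\varepsilon$ is below an absolute constant and $n$ exceeds a fixed polynomial in $d\log m$. The answer has three regimes, ranging from $d\log m\log n/\varepsilon^2$ to $d^2\log(nm)$. It yields memory lower bounds for online senders. We also recover the full-information regret bound of Castiglioni et al. with a different algorithm.

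## 1 Introduction

Bayesian persuasion [14] describes how a sender who observes a state of nature can steer a receiver by committing to a signaling scheme. The best scheme depends on the receiver's utility, which a seller or a platform rarely knows. Castiglioni et al. [4] therefore let the sender learn, over repeated interactions, against receivers whose types come from a known finite set.

Their algorithms begin by replacing the continuum of schemes with a finite set $W^\star$ that contains an optimal scheme for every distribution of types. The size of this set controls both their running time and their regret bounds. This leads to our question: *how many schemes must the sender prepare so that one of them is nearly optimal for every population of receivers?* The logarithm of this number measures how many bits the sender needs to know about the population.

### 1.1 Contributions

We work in the model of [4], where receivers break ties in the sender's favor.

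First, we show that the exact problem requires $\Theta(n^{d(d-1)})$ schemes for fixed $d,m\ge2$ (Theorem 1). This refutes Lemma 2 of [4]. With three states and two actions, the correct order is $n^6$ rather than $n^3$.

Our main result is the worst-case trade-off between size and loss (Theorem 2). It holds for $n\ge C_0(d\log m)^8$ and $\varepsilon\le\varepsilon_0$, where $C_0,\varepsilon_0$ are absolute constants. For a coarse loss, a raw sample of receivers is an optimal description of the population. For a finer loss, much shorter descriptions exist. Below $\varepsilon=1/d$, approximation saves at most a constant fraction of the bits.

Finally, we turn these results into memory lower bounds (Theorem 3), which are tight in the coarse regime when $m=n$ for a wide range of horizons. The proof of Theorem 3 of [4] relies on the false lemma. We show that its statement is nevertheless true (Theorem 4).

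### 1.2 Related works

Restricting a learner to extreme points goes back to Balcan et al. [2]. In a Stackelberg game with $d$ leader actions, $(nm+d)^{O(d)}$ strategies do suffice, and Personnat et al. [17] use this geometry to obtain nearly tight regret bounds when types are observed. Our results separate persuasion from that setting.

Later work on persuasion avoids $W^\star$. Bernasconi et al. [3] learn in the $n$-dimensional space of payoff vectors. Balcan et al. [1] index schemes by a grid of type distributions, whose size is exponential in $n$. Dughmi et al. [8] limit the number of signals within one scheme, which is a different resource. We know of no earlier lower bound on the number of schemes.

Our object is an additive version of the approximate convex Pareto sets of Diakonikolas and Yannakakis [7], and we borrow the word *portfolio* from Gupta et al. [11]. Liberty et al. [15] show that sampling is an essentially optimal summary for itemset frequencies. Peng and Rubinstein [16] study memory in the general experts problem. We credit technical tools where they are used.

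## 2 Preliminaries

An instance has a set $\Theta$ of $d$ states, a prior $\mu$ of full support, $m$ actions, and a set $\mathcal K$ of $n$ types. Action $a$ gives the sender the utility vector $s(a)\in[0,1]^\Theta$ and gives type $k$ the vector $u^k(a)\in[0,1]^\Theta$. Logarithms are natural. Asymptotic notation hides only absolute constants, except in Theorem 1.

For $y\in\mathbb R^\Theta_{\ge0}$, let $a^k(y)$ maximize $\langle y,u^k(a)\rangle$. Ties are broken by the largest $\langle y,s(a)\rangle$ and then by the smallest index. Let
$$U(y,k):=\langle y,s(a^k(y))\rangle .$$

A *signaling scheme* is a finite list $w=(y_1,y_2,\dots)$ of nonnegative vectors that sum to $\mu$. Here $y_{i\theta}$ is the joint probability of signal $i$ and state $\theta$. Its value against type $k$ is $U(w,k):=\sum_iU(y_i,k)$. We extend $U$ linearly to distributions $\rho\in\Delta_{\mathcal K}$ and write $\mathrm{OPT}(\rho):=\max_wU(w,\rho)$.

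### 2.1 Posteriors and extreme schemes

Equivalently, a scheme is a distribution over posteriors $\xi=y_i/\|y_i\|_1$ with mean $\mu$. For each assignment of actions to types, the posteriors at which all the assigned actions are best responses form a polytope. Let $\hat\Xi$ be the set of all vertices of these polytopes. Let $\hat W$ be the polytope of distributions on $\hat\Xi$ with mean $\mu$, and let $W^\star$ be its vertex set.

The next lemma is the argument of [4] with the count corrected.

**Lemma 1.** *Every scheme is weakly dominated, for all types at once, by a scheme in $\hat W$. Hence, for every $\rho$, some $w\in W^\star$ is optimal, and it has at most $d$ signals. Moreover, $|\hat\Xi|\le(nm^2+d)^{d-1}$ and $|W^\star|\le(nm^2+d)^{d(d-1)}$.*

### 2.2 Online Bayesian persuasion

An oblivious adversary fixes types $k^1,\dots,k^T$. At round $t$, the sender chooses a scheme $w^t$ and then observes $k^t$. The average regret is
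$$R^T:=\frac1T\max_w\sum_tU(w,k^t)-\frac1T\,\mathbb E\sum_tU(w^t,k^t).$$

## 3 Portfolios of signaling schemes

**Definition 1.** A set $S$ of schemes is an *$\varepsilon$-portfolio* if, for every $\rho\in\Delta_{\mathcal K}$, some $w\in S$ satisfies $U(w,\rho)\ge\mathrm{OPT}(\rho)-\varepsilon$. We let $M_\varepsilon=M_\varepsilon(d,m,n)$ be the least $M$ such that every instance with at most $d$ states, $m$ actions and $n$ types has an $\varepsilon$-portfolio of size at most $M$.

The schemes in a portfolio may use any number of signals and need not belong to $\hat W$.

**Theorem 1.** *For $d\ge2$ and $n\ge2d^2$, it holds that $M_0(d,2,n)\ge\lfloor n/(2d^2)\rfloor^{d(d-1)}$. Consequently, $M_0(d,m,n)=\Theta(n^{d(d-1)})$ for all fixed $d,m\ge2$.*

Since $W^\star$ is a $0$-portfolio, Lemma 2 of [4] fails for every $d\ge3$. Its proof bounds $|\hat\Xi|$ and then assumes that imposing the consistency constraints on $\Delta_{\hat\Xi}$ does not increase the number of vertices. In our example, a scheme chooses $d$ posteriors independently, each among $\Omega(n^{d-1})$ candidates.

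**Theorem 2.** *There are absolute constants $C_0,\varepsilon_0>0$ such that, for all $d,m\ge2$, $n\ge C_0(d\log m)^8$ and $0\le\varepsilon\le\varepsilon_0$,*
$$
\log M_\varepsilon=
\begin{cases}
\Theta\!\left(\dfrac{d\log m\log n}{\varepsilon^2}\right)&\text{if }\varepsilon\ge\sqrt{\dfrac{\log n}{d}},\\[3mm]
\Theta\!\left(\dfrac{d\log n}{\varepsilon}+d^2\log\dfrac{m\log n}{d\,\varepsilon^2}\right)&\text{if }\dfrac1d\le\varepsilon\le\sqrt{\dfrac{\log n}{d}},\\[3mm]
\Theta\!\left(d^2\log(nm)\right)&\text{if }\varepsilon\le\dfrac1d .
\end{cases}
$$
*The lower bounds hold even when the sender's utility is $\{0,1\}$-valued and independent of the state.*

From now on, we write $L:=\log n$ and $Q:=L/(d\varepsilon^2)$. The first regime is $Q\le1$.

## 4 Lower bounds

Our instances have two kinds of states. The *slots* carry almost all the prior mass, and the sender is rewarded for revealing the slot. The *dials* have tiny mass, so the sender can set their posterior probabilities separately for each slot. A scheme thus writes a table with one row per slot, and each receiver checks one column of it. The use of low-mass states as variables, and of types as equations, is adapted from the hardness reduction in [4].

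The difficulty is that there are only $n$ types but far more possible columns. We therefore encode a column as the outcome of a vote among few types. Let $\Sigma:=\{0,\dots,q-1\}$ with $q\ge2$.

**Definition 2.** A set $B\subseteq\Sigma^r$ *elects* $z\in\Sigma^r$ with margin $\beta$ if some distribution $\pi$ on $B$ satisfies
$$\pi(b_i=z_i)\ge\pi(b_i=v)+\beta\qquad\text{for all }i\in[r]\text{ and }v\ne z_i .$$
We call $B$ an *$(r,q,\beta)$-electorate* if it elects at least $q^{r/2}$ words with margin $\beta$.

**Lemma 2.** *Let $r\ge1$ and $q\ge2$.*

*(a) There is an $(r,q,1/r)$-electorate of size at most $rq^2$.*

*(b) For $0<\beta\le1/8$, there is an $(r,q,\beta)$-electorate of size at most $\lceil r\beta^{-2}e^{64\beta^2qr}\rceil$.*

For $q=2$, part (b) is a weak form of the fact that random sign polytopes contain large cubes [10]. The next lemma turns an electorate into a persuasion instance whose table has $J$ columns.

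**Lemma 3.** *Let $B$ be an $(r,q,\beta)$-electorate with $\beta>0$, and let $D\ge1$. Suppose that either*

1. *$m\ge2$ and $J=D$; or*
2. *$q=2$, $m\ge2^h+3$ and $J=Dh$ for an integer $h\ge1$.*

*Then there is an instance with $r+D$ states, $m$ actions and at most $2r+2J|B|$ types in which every $(\beta/2500)$-portfolio has size at least $q^{2rJ/5}$.*

Three choices of parameters give the three terms that we need.

**Proposition 1.** *Under the assumptions of Theorem 2, if $\varepsilon\ge\varepsilon_0/d$, then $\log M_\varepsilon$ is at least a constant multiple of each of*
$$\text{(i) } dL\min\{d,1/\varepsilon\},\qquad\text{(ii) } d^2\log m\cdot\min\{1,Q\},\qquad\text{(iii) } d^2\log Q .$$

## 5 Upper bounds

To build a portfolio, we give for each $\rho$ a short description from which a nearly optimal scheme can be recovered without knowing $\rho$.

The first description uses only $O(d/\varepsilon)$ sampled types, although a scheme has about $d^2$ parameters. We confine each signal to a small box, which removes the coupling imposed by the prior. Each signal then solves its own $d$-dimensional linear program. By the sampling lemma of Clarkson [6] and Gärtner and Welzl [9], one sample serves all $d$ programs.

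**Lemma 4.** *For $d,m,n\ge2$ and $0<\varepsilon\le1$, it holds that $\log M_\varepsilon=O\big(dL/\varepsilon+d^2\log(m/\varepsilon)\big)$.*

For larger losses, even the boxes cost too much. We can instead record a plain sample. We can also interpolate, by describing an optimal scheme at a coarse scale $\delta$ and refining it with a smaller sample.

**Lemma 5.** *For $d,m,n\ge2$ and $0<\varepsilon\le\delta\le1$:*

*(a) $\log M_\varepsilon=O(dL\log m/\varepsilon^2)$;*

*(b) $\log M_\varepsilon=O\big(\delta\log(2/\delta)\cdot dL\log m/\varepsilon^2+d^2\log(m/\delta)\big)$.*

*Proof of Theorem 2.* In the first regime, Proposition 1(ii) matches Lemma 5(a).

In the third regime, Lemma 1 gives the upper bound because $n\ge d$. For the lower bound, monotonicity of $M_\varepsilon$ lets us assume $\varepsilon\ge\varepsilon_0/d$. Parts (i) and (ii) of Proposition 1 then give $\Omega(d^2L)$ and $\Omega(d^2\log m)$.

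In the second regime, $Q\ge1$ and the claimed order is $dL/\varepsilon+d^2\log m+d^2\log Q$. Proposition 1 gives each term as a lower bound. For the upper bound there are two cases. If $Q>\varepsilon^{-1/2}$, then $\log(1/\varepsilon)\le2\log Q$ and Lemma 4 suffices. Otherwise $\delta:=Q^{-2}$ lies in $[\varepsilon,1]$, and Lemma 5(b) gives
$$\log M_\varepsilon=O\!\left(d^2\log m\cdot\frac{\log(2Q^2)}{Q}+d^2\log(mQ^2)\right)=O\big(d^2\log(mQ)\big).\qquad\square$$

## 6 Consequences for online senders

An algorithm has *$\Lambda$ bits of memory* if it carries one of at most $2^\Lambda$ states from each round to the next. It may use the instance, the round number, fresh randomness and unlimited computation for free.

**Theorem 3.** *If an algorithm with $\Lambda$ bits of memory guarantees $R^T\le\varepsilon$ on an instance for every type sequence, then that instance has an $\varepsilon$-portfolio of size at most $T2^\Lambda$. Thus, in the worst case, $\Lambda\ge\log_2(M_\varepsilon/T)$.*

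Running a generic experts algorithm on an $\varepsilon$-portfolio gives a guarantee of order $\varepsilon+\sqrt{\log M_\varepsilon/T}$. Suppose that $n\ge C_0(d\log m)^8$ and $T\ge d^4\log(nm)$. By Theorem 2, this expression is $\Omega(d\sqrt{\log(nm)/T})$ for every $\varepsilon$. That is a factor $\sqrt d$ above the rate in Theorem 3 of [4], so no other choice of finite set repairs its proof. Regularizing over posteriors does.

**Theorem 4.** *(a) There is an algorithm with $R^T\le2\sqrt{d\log(nm^2+d)/T}$.*

*(b) Let $0<\varepsilon\le1$ and $Z:=\lceil16d\log(nm^2+d)/\varepsilon^2\rceil$. If $T\ge2Z/\varepsilon$, there is an algorithm with $Z\lceil\log_2n\rceil$ bits of memory and $R^T\le\varepsilon$.*

In particular, take the first regime of Theorem 2 with $m=n$ and $2Z/\varepsilon\le T\le\sqrt{M_\varepsilon}$. The worst-case memory needed for regret $\varepsilon$ is then $\Theta(d\log^2n/\varepsilon^2)$.

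The statement of Theorem 4 of [4], on partial feedback, is not affected by the correction. Substituting Lemma 1 into its proof changes the factor $d^{3/5}$ to $d^{14/15}$, which is still below the stated factor $d$.

## 7 Discussion and future works

Theorem 2 determines how far the finite reduction of [4] can be compressed when types are plentiful. We have not optimized the constants, and the upper bounds make no claim about running time. Three questions remain open: the trade-off when $n$ is comparable to $d$, the exact memory requirement in the other regimes, and the trade-off when receivers best respond only approximately.

## References

[1] M.-F. Balcan, M. Bernasconi, M. Castiglioni, A. Celli, K. Harris, Z. S. Wu. Nearly-optimal bandit learning in Stackelberg games with side information. *ICLR*, 2026.

[2] M.-F. Balcan, A. Blum, N. Haghtalab, A. Procaccia. Commitment without regrets: Online learning in Stackelberg security games. *EC*, 2015.

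[3] M. Bernasconi, M. Castiglioni, A. Celli, A. Marchesi, F. Trovò, N. Gatti. Optimal rates and efficient algorithms for online Bayesian persuasion. *ICML*, 2023.

[4] M. Castiglioni, A. Celli, A. Marchesi, N. Gatti. Online Bayesian persuasion. *NeurIPS*, 2020. All our comments refer to this version.

[5] V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, 2014.

[6] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[7] I. Diakonikolas, M. Yannakakis. Succinct approximate convex Pareto curves. *SODA*, 2008.

[8] S. Dughmi, D. Kempe, R. Qiang. Persuasion with limited communication. *EC*, 2016.

[9] B. Gärtner, E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.

[10] A. Giannopoulos, M. Hartzoulaki. Random spaces generated by vertices of the cube. *Discrete Comput. Geom.*, 2002.

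[11] S. Gupta, J. Moondra, M. Singh. Which $L_p$ norm is the fairest? Approximations for fair facility location across all "$p$". *EC*, 2023.

[12] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[13] D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[14] E. Kamenica, M. Gentzkow. Bayesian persuasion. *Amer. Econ. Rev.*, 2011.

[15] E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space lower bounds for itemset frequency sketches. *PODS*, 2016.

[16] B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.

[17] G. Personnat, T. Lin, S. Hossain, D. Parkes. Learning to play multi-follower Bayesian Stackelberg games. arXiv:2510.01387.

[18] S. Shalev-Shwartz. Online learning and online convex optimization. *Found. Trends Mach. Learn.*, 2012.

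## A Proofs omitted from Sections 2 and 3

### A.1 Proof of Lemma 1

Split each posterior $\xi$ into vertices of the polytope of the assignment $(a^k(\xi))_k$. The actions $a^k(\xi)$ remain best responses at those vertices. Since ties favor the sender, the value does not decrease against any type.

The value is linear on $\hat W$, so it is maximized at a vertex. The polytope $\hat W$ is defined by nonnegativity and $d$ equations. Hence each vertex has support of size at most $d$ and is determined by its support, which gives $|W^\star|\le|\hat\Xi|^d$.

Finally, each point of $\hat\Xi$ is determined by $d-1$ hyperplanes, chosen among at most $nm^2$ indifference hyperplanes and $d$ facets of the simplex. $\square$

### A.2 Proof of Theorem 1

Let $\Theta=[d]$ with the uniform prior. The receiver accepts or rejects, and the sender gets $1$ for acceptance and $0$ otherwise. Affine functions on $\Delta_\Theta$ are linear. So, for any affine $f$, there is a type that accepts exactly when $f(\xi)\ge0$.

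Let $q:=\lfloor n/(2d^2)\rfloor$ and $\gamma:=1/(4d)$. Fix a set $\Gamma$ of $q$ numbers in $[\gamma,\gamma(1+1/d)]$. The types are as follows.

- For each $i$, a *guard* accepts iff $\xi_i\ge2/3$.
- For each ordered pair $i\ne j$ and each $c\in\Gamma$, one type accepts iff $\xi_j+1-\xi_i\ge c$, and another accepts iff $\xi_j+1-\xi_i\le c$.

This makes $d+2qd(d-1)\le n$ types.

Fix $z=(z_{ij})_{i\ne j}\in\Gamma^{d(d-1)}$. Give weight $d^2$ to each guard and weight $1$ to both types of each triple $(i,j,z_{ij})$. Let $\rho_z$ be the normalized distribution. The accepting weight at $\xi$ equals $d(d-1)$, plus $d^2$ if a guard accepts, plus the number of satisfied equations
$$\xi_j+1-\xi_i=z_{ij}.\tag{1}$$

If no guard accepts, the last two terms total less than $d^2$. If guard $i$ accepts, then $1-\xi_{i'}\ge2/3$ for all $i'\ne i$. Only equations with first index $i$ can then hold, so the two terms total at most $d^2+d-1$.

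Equality requires (1) for all $j\ne i$. Summing these equations gives $1-\xi_i=\frac1d\sum_jz_{ij}<\gamma$, and then $\xi_j=z_{ij}-(1-\xi_i)>0$. Thus equality holds at exactly one posterior $p_i$ for each $i$.

Let $P$ be the matrix with columns $p_1,\dots,p_d$. In the $\ell_1$ operator norm, $\|P-I\|\le2\gamma=1/(2d)$. Hence $P$ is invertible and
$$\|P^{-1}\mu-\mu\|_1\le\frac1{2d-1}<\frac1d .$$
So $\mu$ is a convex combination of the $p_i$, with unique and positive weights.

It follows that every optimal scheme for $\rho_z$ has support exactly $\{p_1,\dots,p_d\}$, and this set determines $z$. A $0$-portfolio therefore has at least $q^{d(d-1)}$ members. Lemma 1 gives the matching upper bound. $\square$

## B Proofs omitted from Section 4

### B.1 Proof of Lemma 2

(a) Let $B$ consist of the words that are constant outside at most one position. Given $z$, draw $i\in[r]$ and $v\in\Sigma$ uniformly. Put $z_i$ in position $i$ and $v$ everywhere else. This elects $z$ with margin $1/r$.

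(b) If $r=1$, take $B=\Sigma$, which is small enough because $e^x\ge x$. Otherwise, let $N$ be the stated size and draw $b^1,\dots,b^N\in\Sigma^r$ independently and uniformly. For a fixed $z$, define
$$\omega(b):=\prod_{i=1}^r\big(1-8\beta+8\beta q\,\mathbb I\{b_i=z_i\}\big),\qquad Y_{iv}:=\frac1N\sum_t\omega(b^t)\,\mathbb I\{b^t_i=v\}.$$
For uniform $b$, we have $\mathbb E\,\omega=1$ and $\mathbb E\,\omega^2=(1+64\beta^2(q-1))^r\le e^{64\beta^2qr}$. Therefore
$$\mathbb E\,Y_{iv}=\frac{1-8\beta}{q}+8\beta\,\mathbb I\{v=z_i\},\qquad\sum_{i,v}\operatorname{Var}Y_{iv}\le\frac{r\,\mathbb E\,\omega^2}{N}\le\beta^2 .$$

By Chebyshev's inequality, all the $Y_{iv}$ are within $2\beta$ of their means with probability at least $3/4$. By Markov's inequality, $\frac1N\sum_t\omega(b^t)\le4$ with probability at least $3/4$. When both events occur, $Y_{iz_i}-Y_{iv}\ge4\beta$ for all $i$ and $v\ne z_i$. The normalized weights $\omega(b^t)$ then elect $z$ with margin $\beta$.

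Averaging over $z$, some outcome of the draw elects at least $q^r/2\ge q^{r/2}$ words. $\square$

### B.2 Proof of Lemma 3

**Construction.** Let $\gamma:=\beta/2500$. There are $r$ slots, each of prior mass $(1-\gamma)/r$, and $D$ dials, each of mass $\gamma/D$. We index slots by $i$ and dials by $e$.

Let $\sigma(\xi):=\sum_i\xi_i$ be the posterior mass of the slots. A posterior with $\sigma>0$ is *pure in slot $i$* if $i$ is the only slot in its support. Otherwise it is *pooled*.

The actions are $0,\dots,m-1$. The sender gets $1$ for an odd action, which we call accepting, and $0$ for an even one.

All types come from one gadget. Take a linear form $\ell$ and numbers $t_1<\dots<t_p$ with $p\le m-1$. Give action $a\le p$ the expected utility $\sum_{c=1}^a(\ell(\xi)-t_c\sigma(\xi))$, give the other actions utility $-1$, and rescale affinely into $[0,1]$. When $\sigma>0$, action $a\le p$ is a best response iff $t_a\le\ell/\sigma\le t_{a+1}$, where $t_0=-\infty$ and $t_{p+1}=\infty$. Thus the type accepts iff
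$$\ell/\sigma\in[t_1,t_2]\cup[t_3,t_4]\cup\cdots .$$

*Guards.* Label the slots by distinct nonzero vectors $\lambda_i$ in a vector space over $\mathbb F_2$ with at most $2r$ elements. For each vector $c$, add a guard that accepts iff $\sum_{i:\langle c,\lambda_i\rangle=1}\xi_i\le0$. Exactly half of the guards accept a pure posterior. At most a quarter accept a pooled one, since any two labels are linearly independent.

*Registers and tests.* Let $X:=q$ in case 1 and $X:=2^h$ in case 2, and put $\tau:=\gamma/(DX)$. The *reading* of dial $e$ is $x_e:=\xi_e/(\tau\sigma(\xi))$. We define $J$ registers. For every register $j$ and every $b\in B$, we add a *test* $(j,b)$ consisting of two types.

In case 1, each dial $e$ is a register, and it *holds* $v\in\Sigma$ if $x_e=v$. The two types of test $(e,b)$ accept iff $\xi_e/\tau-\sum_ib_i\xi_i$ is nonnegative, respectively nonpositive.

In case 2, the registers are the pairs $(e,g)$ with $0\le g<h$. Let
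$$I_g:=\bigcup_{c=0}^{2^{h-g-1}}\big[\,2^{g+1}c,\;2^{g+1}c+2^g-\tfrac12\,\big].$$
Register $(e,g)$ *holds* $v\in\{0,1\}$ if $x_e+2^gv\in I_g$. Reducing modulo $2^{g+1}$ shows that it cannot hold both values. If $x_e$ is an integer in $[0,2^h)$, the register holds bit $g$ of $x_e$. One type of the test always accepts. The other accepts iff $(\xi_e/\tau+2^g\sum_ib_i\xi_i)/\sigma\in I_g$. This uses at most $2^h+2\le m-1$ cut points.

In both cases there are at most $2r+2J|B|$ types, and the following properties hold.

- **(P1)** A register holds at most one value.
- **(P2)** Every assignment of values to the registers is realized by readings in $[0,X]$.
- **(P3)** At a posterior pure in slot $i$, the number of accepting types in test $(j,b)$ is $1+\mathbb I\{j\text{ holds }b_i\}$.

*Type distributions.* Let $\mathcal Z\subseteq\Sigma^{r\times J}$ be the set of tables whose columns are all elected by $B$ with margin $\beta$. Then $|\mathcal Z|\ge q^{rJ/2}$. For $z\in\mathcal Z$, let $\pi_j$ elect column $j$, and put $f_{ij}(v):=\pi_j(b_i=v)$.

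With probability $2/3$, the distribution $\rho_z$ draws a uniform guard. Otherwise, it draws a uniform register $j$, a word $b\sim\pi_j$, and a uniform type of test $(j,b)$. By (P3),
$$U(\xi,\rho_z)=\frac12+\frac1{6J}\sum_{j,v}f_{ij}(v)\,\mathbb I\{j\text{ holds }v\}\qquad\text{if $\xi$ is pure in slot }i.\tag{2}$$
If $\xi$ is pooled, then $U(\xi,\rho_z)\le\frac23\cdot\frac14+\frac13=\frac12$.

**Completeness.** For each slot $i$, use (P2) to choose readings $x_{ie}$ that realize row $i$ of $z$. Let signal $i$ carry all of slot $i$ and mass $\tau x_{ie}(1-\gamma)/r$ of each dial $e$. In total this uses at most $\tau X=\gamma/D$ of each dial. Send the remaining mass to one more signal. By (2),
$$\mathrm{OPT}(\rho_z)\ge(1-\gamma)\Big(\frac12+\frac1{6rJ}\sum_{i,j}f_{ij}(z_{ij})\Big).\tag{3}$$

**Soundness.** Fix any scheme $w$. Let $p_{ij}(v)$ be the probability, conditional on the state being slot $i$, that the posterior is pure and register $j$ holds $v$. These numbers do not depend on $z$, and $\sum_vp_{ij}(v)\le1$ by (P1).

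When the state is slot $i$, the posterior is almost surely pooled or pure in slot $i$. Conditioning $U(w,\rho_z)=\mathbb E\,U(\xi,\rho_z)$ on the state gives
$$U(w,\rho_z)\le\gamma+(1-\gamma)\Big(\frac12+\frac1{6rJ}\sum_{i,j,v}p_{ij}(v)f_{ij}(v)\Big).\tag{4}$$
The number $f_{ij}(z_{ij})-\beta$ is at least $f_{ij}(v)$ for every $v\ne z_{ij}$, and so it is nonnegative. Hence
$$f_{ij}(z_{ij})-\sum_vp_{ij}(v)f_{ij}(v)\ge\beta\big(1-p_{ij}(z_{ij})\big).$$

Let $\hat z_{ij}$ maximize $p_{ij}$, so that the table $\hat z$ depends only on $w$. If $\hat z_{ij}\ne z_{ij}$, then $p_{ij}(z_{ij})\le1/2$. Let $\phi$ be the fraction of entries in which $\hat z$ and $z$ differ. Subtracting (4) from (3) yields
$$\mathrm{OPT}(\rho_z)-U(w,\rho_z)\ge(1-\gamma)\frac{\beta\phi}{12}-\gamma .$$

If $w$ is $\gamma$-optimal for $\rho_z$, then $\phi\le24/2499<1/100$. The binary entropy of $1/100$ is below $0.081$. So the number of tables within this distance of $\hat z$ is at most $2^{0.081rJ}q^{rJ/100}\le q^{rJ/10}$. A $\gamma$-portfolio therefore has at least $q^{rJ/2-rJ/10}=q^{2rJ/5}$ members. $\square$

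### B.3 Proof of Proposition 1

Set $\varepsilon_0:=1/160000$, $\beta:=2500\varepsilon$ and $D:=\lfloor d/2\rfloor$. Then $1/(64d)\le\beta\le1/64$.

Each application of Lemma 3 below has $r\le D$, $J=O(d\log m)$ and $|B|=O(d^3\sqrt n)$. It therefore uses at most $d$ states and $O(d^4\sqrt n\log m)$ types. This is at most $n$ when $C_0$ is large enough.

(i) Take $r:=\min\{D,\lfloor1/\beta\rfloor\}$, $q:=\lfloor n^{1/4}\rfloor$ and $J:=D$. Lemma 2(a) gives margin $1/r\ge\beta$ and $|B|\le d\sqrt n$. Thus $\log M_\varepsilon\ge\frac25rD\log q=\Omega(dL\min\{d,1/\varepsilon\})$.

(ii) Take $q:=2$ and $r:=\min\{D,\lfloor L/(256\beta^2)\rfloor\}\ge1$. Then $64\beta^2qr\le L/2$, so Lemma 2(b) gives $|B|=O(d^3\sqrt n)$. Use case 1 of Lemma 3 if $m\le4$, and case 2 with $h:=\lfloor\log_2(m-3)\rfloor$ otherwise. Either way $J=\Theta(d\log m)$, and $\log M_\varepsilon=\Omega(rJ)=\Omega(d^2\log m\cdot\min\{1,Q\})$.

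(iii) The claim is trivial if $Q\le1$. It follows from (ii) if $Q$ lies between $1$ and any given absolute constant. For larger $Q$, the integer
$$q:=\lfloor L/(64\beta^2d)\rfloor=\lfloor Q/(4\cdot10^8)\rfloor$$
is at least $\max\{2,\sqrt Q\}$. Take $r:=J:=D$. Again $64\beta^2qr\le L/2$, so Lemmas 2(b) and 3 give $\log M_\varepsilon\ge\frac25D^2\log q=\Omega(d^2\log Q)$. $\square$

## C Proofs omitted from Section 5

Fix $\rho$ and an optimal scheme $w^*=(y_1^*,\dots,y_d^*)$, padded with zero vectors if necessary. For $\delta\in(0,1]$, define
$$g_{i\theta}:=\Big\lfloor\frac{d\,y^*_{i\theta}}{\delta\mu_\theta}\Big\rfloor,\qquad\mathrm{Box}_i:=\prod_\theta\Big[\frac{\delta\mu_\theta}{d}\,g_{i\theta},\ \frac{\delta\mu_\theta}{d}\,(g_{i\theta}+1)\Big].$$
For each $\theta$ we have $\sum_ig_{i\theta}\le d/\delta$. So the array $g$ takes at most $\binom{\lfloor d/\delta\rfloor+d}{d}^d\le(2e/\delta)^{d^2}$ values. If $y_i\in\mathrm{Box}_i$ for every $i$, then
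$$\|y_i-y_i^*\|_1\le\delta/d\qquad\text{and}\qquad\sum_iy_i\le(1+\delta)\mu.\tag{5}$$

### C.1 Proof of Lemma 4

Let $\delta:=\varepsilon/3$ and $N:=\lceil3d/\varepsilon\rceil$. Let $C_{ik}$ be the set of vectors at which $a^k(y_i^*)$ is a best response for type $k$. It is an intersection of halfspaces of the form $\langle y,u^k(a)-u^k(a')\rangle\ge0$.

Draw $k_1,\dots,k_N$ independently from $\rho$. Let $y_i$ be the lexicographically smallest point of $\mathrm{Box}_i\cap\bigcap_tC_{ik_t}$. This set is compact and contains $y_i^*$.

*At most $d$ halfspaces determine $y_i$.* The points of $\mathrm{Box}_i$ that are lexicographically smaller than $y_i$ form a convex set. Its intersection with all the sampled halfspaces is empty. By Helly's theorem, at most $d+1$ of these sets already have empty intersection. They must include the first set, because all the halfspaces contain $y_i^*$. Hence $y_i$ is the smallest point of $\mathrm{Box}_i$ that satisfies some $d$ or fewer of the halfspaces.

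*Few types are lost.* Apply the previous paragraph to a sample of size $N+1$. For all but at most $d$ indices $t$, deleting $k_t$ leaves the minimizer unchanged, and thus inside $C_{ik_t}$. By exchangeability,
$$\mathbb E\,\rho\{k:y_i\notin C_{ik}\}\le\frac d{N+1}\le\frac\varepsilon3 .$$

If $y_i\in C_{ik}$, then tie-breaking and (5) give
$$U(y_i,k)\ge\langle y_i,s(a^k(y_i^*))\rangle\ge U(y_i^*,k)-\delta/d .$$
Otherwise $U(y_i,k)\ge0\ge U(y_i^*,k)-\|y_i^*\|_1$. Since $\sum_i\|y_i^*\|_1=1$, some sample satisfies $\sum_iU(y_i,\rho)\ge\mathrm{OPT}(\rho)-2\varepsilon/3$.

By (5), the vectors $y_i/(1+\delta)$ can be completed to a scheme by one more signal. Its value is at least
$$\frac{\mathrm{OPT}(\rho)-2\varepsilon/3}{1+\delta}\ge\mathrm{OPT}(\rho)-\varepsilon .$$

*Counting.* This scheme is determined by the sample, the array $g$, and, for each $i$, at most $d$ out of $Nm^2$ halfspaces. Therefore
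$$M_\varepsilon\le n^N\,(6e/\varepsilon)^{d^2}\,(eNm^2/d)^{d^2}.$$
The claim follows from $N\le4d/\varepsilon$. $\square$

### C.2 Proof of Lemma 5

We use three standard facts.

- **(F1)** A family of $p\ge d$ linear forms on $\mathbb R^d$ has at most $\sum_{i\le d}2^i\binom pi\le(2ep/d)^d$ sign patterns in $\{-,0,+\}^p$.
- **(F2)** If a set family has VC dimension at most $V$, where $V\ge1$, then some $O(V\delta^{-1}\log(2/\delta))$ points meet all its members of $\rho$-measure greater than $\delta$ [13].
- **(F3)** Suppose that all members of such a family have $\rho$-measure at most $\delta\le1$. Then the empirical distribution $\hat\rho$ of $N$ independent samples satisfies
$$\mathbb E\sup_G|\hat\rho(G)-\rho(G)|=O\Big(\sqrt{\delta V\log(2/\delta)/N}+V\log(2/\delta)/N\Big).$$
This is [5, Corollary 5.1] combined with the covering bound of [12].

**A set family.** The responses of $H\ge d$ given types to $y$ are determined by the signs of at most $2Hm^2$ linear forms, including those used to break ties. By (F1), there are at most $P(H):=(4eHm^2/d)^d$ response patterns.

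Let $\mathcal G$ consist of all subsets of $\mathcal K$ of the forms
$$F(y,y'):=\{k:a^k(y)\ne a^k(y')\},\qquad E_{\theta t}(y):=\{k:s_\theta(a^k(y))>t\},\qquad E_{\theta t}(y)\setminus E_{\theta t}(y').$$
For each $\theta$, at most $m+1$ values of $t$ matter. So $\mathcal G$ has at most $3d(m+1)P(H)^2$ traces on $H$ types. If these types are shattered, taking $d$-th roots gives $2^{H/d}=O(m^5(H/d)^2)$. Hence the VC dimension of $\mathcal G$ is at most some $V$ with $d\le V=O(d\log m)$.

For a sample of size $N$, write $\nu:=\hat\rho-\rho$. Let $\Delta$ be the supremum of $|\nu(G)|$ over $\mathcal G$, and let $\Delta_\delta$ be the supremum over the members with $\rho(G)\le\delta$. We will use the identity
$$\sum_k\nu_k\,s_\theta(a^k(y))=\int_0^1\nu(E_{\theta t}(y))\,dt.\tag{6}$$

**Part (a).** The entries of a scheme sum to $1$. So (6) gives $|U(w,\hat\rho)-U(w,\rho)|\le\Delta$ for every scheme $w$. By (F3) with $\delta=1$, some sample of size $N=O(V/\varepsilon^2)$ has $\Delta\le\varepsilon/2$. An optimal scheme for that sample is $\varepsilon$-optimal for $\rho$. Hence $M_\varepsilon\le n^N$.

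**Part (b).** Take a net for $\mathcal G$ as in (F2), padded to a fixed length $H\ge d$ with $H=O(V\delta^{-1}\log(2/\delta))$. Record the net, the array $g$, and the response pattern of each $y_i^*$ on the net.

Let $\mathcal C$ be the set of schemes $w=(y_1,\dots,y_d)$ in which each $y_i$ lies in $\mathrm{Box}_i$ and has the recorded pattern. This set is determined by the record, and it contains $w^*$. For $w\in\mathcal C$, the set $F(y_i,y_i^*)$ misses the net, so its measure is at most $\delta$.

Now write
$$U(w,k)-U(w^*,k)=\sum_{i,\theta}(y_{i\theta}-y^*_{i\theta})\,s_\theta(a^k(y_i))+\sum_{i,\theta}y^*_{i\theta}\big[s_\theta(a^k(y_i))-s_\theta(a^k(y_i^*))\big],$$
and sum against $\nu$. By (5) and (6), the first term contributes at most $\delta\Delta$ in absolute value. Both set differences of $E_{\theta t}(y_i)$ and $E_{\theta t}(y_i^*)$ lie in $F(y_i,y_i^*)$. So the second term contributes at most $2\Delta_\delta$.

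Take $N:=\lceil C_1V\delta\log(2/\delta)/\varepsilon^2\rceil$ with $C_1\ge1$. By (F3) and $\varepsilon\le\delta\le1$,
$$\mathbb E[\delta\Delta+2\Delta_\delta]=O\Big(\frac{\varepsilon}{\sqrt{C_1}}+\frac{\varepsilon^2}{C_1\delta}\Big)=O\Big(\frac\varepsilon{\sqrt{C_1}}\Big).$$
For a large absolute constant $C_1$, some sample therefore has $\delta\Delta+2\Delta_\delta\le\varepsilon/2$. Add this sample to the record.

From the record, select by a fixed rule a scheme $w\in\mathcal C$ whose value under $\hat\rho$ is within $\varepsilon/2$ of the supremum over $\mathcal C$. Then $U(w,\hat\rho)\ge U(w^*,\hat\rho)-\varepsilon/2$, and so $U(w,\rho)\ge\mathrm{OPT}(\rho)-\varepsilon$.

There are at most $n^{H+N}(2e/\delta)^{d^2}P(H)^d$ records. Since $\delta\ge\varepsilon$, we have $H=O(N)$. Also $\log P(H)=O(d\log(m/\delta))$. Taking logarithms proves the claim. $\square$

## D Proofs omitted from Section 6

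### D.1 Proof of Theorem 3

Consider the vectors in $\mathbb R^{\mathcal K}$ that are dominated by $(U(w,k))_k$ for some $w\in\hat W$. They form a closed convex set. By Lemma 1, this set contains the payoff vector of every scheme. So, for each round $t$ and memory state $x$, some $w_{t,x}\in\hat W$ dominates the algorithm's expected payoff vector at $(t,x)$.

Draw the types independently from $\rho$. The best scheme in hindsight earns at least $T\cdot\mathrm{OPT}(\rho)$ in expectation. The type $k^t$ is independent of the memory state and the scheme at round $t$. The algorithm's expected average payoff is therefore at most $\max_{t,x}U(w_{t,x},\rho)$.

By the regret guarantee, this maximum is at least $\mathrm{OPT}(\rho)-\varepsilon$. Thus the schemes $w_{t,x}$ form an $\varepsilon$-portfolio. $\square$

### D.2 Proof of Theorem 4

(a) Run follow-the-regularized-leader on $\hat W\subseteq\Delta_{\hat\Xi}$ with the negative entropy. This regularizer is $1$-strongly convex in $\ell_1$ and has range at most $\log|\hat\Xi|$. The gains are linear, with coefficients in $[0,1]$.

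With step size $\eta$, the cumulative regret is at most $\eta^{-1}\log|\hat\Xi|+\eta T$ [18, Theorem 2.11]. Optimizing $\eta$ gives $2\sqrt{T\log|\hat\Xi|}$, and Lemma 1 completes the proof.

(b) We use the standard blocking argument, as in [4]. Form $Z$ blocks of $\lfloor T/Z\rfloor$ rounds. Keep one uniformly random type from each block by reservoir sampling. Throughout a block, play the scheme that the algorithm of part (a), with horizon $Z$, outputs on the types kept from earlier blocks. Only $Z$ types are ever stored.

The type kept from a block is independent of the scheme played in it. So it gives an unbiased estimate of the block's average payoff, both for that scheme and for any fixed comparator. The expected cumulative regret over the blocks is thus at most
$$\frac TZ\cdot2\sqrt{Zd\log(nm^2+d)}\le\frac{\varepsilon T}2 .$$
Fewer than $Z\le\varepsilon T/2$ rounds remain, and each adds at most $1$. $\square$
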